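\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Inverse shortest paths with conservative costs:\\
one undirected path encodes every linear program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inverse shortest path problem, the edge costs of a graph are to be changed as little as possible so that a given $s$-$t$ path becomes a shortest one. We ask how hard this is when the new costs may be negative but must be conservative, that is, no circuit may have negative cost. The change is measured by the weighted $\ell_\infty$-norm or the weighted bottleneck Hamming distance.

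In directed graphs, the problem can be solved by Newton-type algorithms. We show that in undirected graphs it is as hard as linear programming, although only one path is prescribed: every rational polytope is an affine image of the set of optimal deviation vectors of an instance of linear size. For the $\ell_\infty$-norm, this holds with unit weights, costs in $\{0,2\}$ and no bounds on the deviation. With polynomial size, it also holds in planar graphs. The optimum can have an exponentially large denominator, and the integral version of the problem is NP-hard.

For the $\ell_\infty$-norm, we also give a min-max formula and characterize the paths for which the undirected and directed problems agree. Finally, we show that if conservativeness is not required, then the optimum is NP-hard to approximate within a factor of $n^{1-\varepsilon}$, where $n$ is the number of edges.
\end{abstract}

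\section{Introduction}

An inverse optimization problem asks for the smallest change of a cost function after which a prescribed solution is optimal. The subject began with shortest paths~\cite{BT}; see~\cite{Heu} for a survey. The case of a single prescribed path is usually counted among its easiest instances.

B\'erczi, Mendoza-Cadena and Varga~\cite{BMV} gave Newton-type algorithms for the weighted $\ell_\infty$-norm and the weighted bottleneck Hamming distance that work for any set family with an optimization oracle. They use the fact that it never hurts to lower a cost inside the prescribed solution or to raise one outside it. Hence an optimal deviation vector can be found in a one-parameter family. For the unweighted $\ell_\infty$-norm, this also yields a min-max formula with denominators at most the size of the ground set, and an optimal integral solution by rounding the parameter. They close by pointing out a difficulty with shortest paths in digraphs: the modified costs need not be conservative, and it is left open how to keep them so.

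This suggests making conservativeness a part of the problem. \emph{How hard is it to make one given path shortest without creating a negative circuit?} The question is equally natural in undirected graphs, where conservativeness is again the standard condition under which shortest paths can be computed~\cite[Chapter~29]{Sch}. We show that the answers for directed and undirected graphs are very different.

\paragraph*{Previous work.}
Ahuja and Orlin~\cite{AO} proved that inverse linear programs under the $\ell_1$- and $\ell_\infty$-norms are again linear programs. They reduced inverse network flow problems under the $\ell_\infty$-norm to minimum mean and minimum ratio circuit problems. Zhang and Liu~\cite{ZL} applied Newton's method to a general class of inverse problems. Xu and Zhang~\cite{XZ} related the cone of lengths that make a given path shortest to cuts. Under the $\ell_1$-norm, the problem for a single path in a digraph with conservative integer costs has an integral optimal solution, but this fails for multiple cost functions~\cite{BMV2}. The hardness results for inverse shortest paths that we know of concern richer models, such as many prescribed paths with integer lengths~\cite{Bley,ABSS} or prescribed distances~\cite{CH}. We are not aware of earlier work on the undirected conservative case.

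Several structured problems are known to be as hard as linear programming. Examples are directed two-commodity flow~\cite{Itai,DKZ}, three-way transportation~\cite{DO}, and optimization over the local marginal polytope~\cite{PW}. As in those reductions, our first step is to split the coefficients into binary digits. The new part is the simulation of the resulting constraints along a single path.

\paragraph*{Problem definitions.}
Let $G=(V,E)$ be a directed or undirected graph with $n$ edges. Paths and circuits are simple, are directed if $G$ is, and are identified with their edge sets. We write $y(F)=\sum_{e\in F}y(e)$, and denote the incidence vector of a set $F$ by $\chi_F$. A function $y\in\R^E$ is \emph{conservative} if $y(C)\ge0$ for every circuit $C$.

Let $P^*$ be an $s$-$t$ path, where $s\ne t$. We call $y$ \emph{compatible} if it is conservative and $P^*$ is an $s$-$t$ path of minimum $y$-cost. Given conservative costs $c\in\R^E$ and positive weights $w\in\R^E$, a \emph{deviation vector} $p\in\R^E$ is \emph{feasible} if $c-p$ is compatible. The \emph{conservative inverse shortest path problem} asks for a feasible $p$ minimizing
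\[
\|p\|_{\infty,w}=\max_{e\in E}w(e)|p(e)|\qquad\text{or}\qquad \mathrm{H}_{\infty,w}(p)=\max\{w(e)\mid p(e)\ne0\},
\]
where $\mathrm{H}_{\infty,w}(0)=0$. The compatible functions form a polyhedral cone, so the minimum is attained; we denote it by $\OPT$. In the \emph{relaxed problem}, $P^*$ must have minimum $(c-p)$-cost, but $c-p$ need not be conservative. This is the unconstrained problem of~\cite{BMV} for the family of $s$-$t$ paths.

For vertices $u,v$ of $P^*$, we write $u\prec v$ if $u$ precedes $v$, and $P^*[u,v]$ for the subpath between them. The \emph{height} of $v$ is $\pi_y(v)=y(P^*[s,v])$.

\paragraph*{Our results.}
Our main result, Theorem~\ref{thm:main}, shows that the undirected problem is universal for linear programming under both objectives. A linear system of binary size $N$ is encoded by a graph with $O(N)$ edges, or by a planar graph of polynomial size. For the $\ell_\infty$-norm we use $w\equiv1$ and $c\in\{0,2\}^E$, and for the Hamming distance we use $c\equiv1$ and $w\in\{1,2\}^E$. It follows that the problem is P-complete. The same construction shows that the $\ell_\infty$-optimum can have denominator $2^{\Omega(n)}$, and that finding an optimal integral deviation vector is NP-hard. Thus the small denominators and the rounding property of~\cite{BMV} are both lost.

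We locate the source of the difficulty in pairs of crossing detours from $P^*$. For the $\ell_\infty$-norm, the undirected optimum equals the directed one for all nonnegative costs and all weights exactly when there is no such pair. For arbitrary undirected graphs, we derive a min-max formula from a theorem of Seymour.

We also settle the difficulty raised in~\cite{BMV}. The relaxed problem is NP-hard even for nonnegative costs. Hence, unless $\mathrm{P}=\mathrm{NP}$, the algorithms of~\cite{BMV} have no polynomial implementation for the family of $s$-$t$ paths. In digraphs, they do solve the conservative problem when applied to a different family. The following table summarizes the situation. Its first row is the case of~\cite{BMV} with the upper bound $p\le c$.

\begin{center}
\begin{tabular}{l|l|l}
Requirement on $c-p$ & Directed graphs & Undirected graphs\\ \hline
nonnegative & Newton-type algorithm & Newton-type algorithm\\
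conservative & Newton-type algorithm & as hard as linear programming\\
none & NP-hard & NP-hard
\end{tabular}
\end{center}

Section~\ref{sec:dir} treats directed graphs. Section~\ref{sec:undir} develops the structure of the undirected problem, and Section~\ref{sec:univ} proves its universality. The relaxed problem is discussed in Section~\ref{sec:relaxed}.

\section{Directed graphs}\label{sec:dir}

This section adapts the residual network argument of Ahuja and Orlin~\cite{AO}. It is included for comparison, and we claim no novelty for the method.

\subsection{Characterizing feasibility}

A cost function $y$ on a digraph is conservative if and only if it has a \emph{potential}, that is, a function $\varphi\colon V\to\R$ with $\varphi(v)-\varphi(u)\le y(uv)$ for every arc $uv$~\cite[Chapter~8]{Sch}. Adding an arc $ts$ of cost $-y(P^*)$ shows that $y$ is compatible if and only if it has a potential that is tight on $P^*$.

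Let $D$ arise from $G$ by adding a reversed copy $\bar e$ of each $e\in P^*$, with $c(\bar e)=-c(e)$ and $w(\bar e)=w(e)$.

\begin{lemma}\label{lem:dir}
Let $r\in\R^E$ be nonnegative, and put $r(\bar e)=r(e)$ for $e\in P^*$. There is a feasible deviation vector $p$ with $|p|\le r$ if and only if $c+r$ is conservative in $D$.
\end{lemma}
\begin{proof}
If $|p|\le r$, then a potential of $c-p$ that is tight on $P^*$ is a potential of $c+r$ in $D$. Conversely, let $\varphi$ be a potential of $c+r$ in $D$. Put $y(uv)=\varphi(v)-\varphi(u)$ on $P^*$ and $y=c+r$ elsewhere. Then $y$ is compatible and $|c-y|\le r$.
\end{proof}

\subsection{Algorithm}

Call an arc set of $D$ \emph{balanced} if its in-degree equals its out-degree at every vertex. A balanced set of minimum cost can be found by a minimum cost circulation algorithm, whatever the signs of the costs are.

\begin{thm}\label{thm:dir}
In digraphs, the conservative inverse shortest path problem under either objective is solved by applying the corresponding algorithm of~\cite{BMV} to the balanced sets of $D$ with input solution $\emptyset$, and then computing a potential. For the weighted $\ell_\infty$-norm,
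\[
\OPT=\max\Big\{0,\ \max\Big\{\frac{-c(C)}{\sum_{e\in C}1/w(e)}\ \Big|\ C\text{ is a circuit of }D\Big\}\Big\}.
\]
\end{thm}
\begin{proof}
The empty set is a balanced set of minimum $(c+r)$-cost exactly when $c+r$ is conservative in $D$. By Lemma~\ref{lem:dir} with $r=|p|$ for an optimal $p$, the optimum of this auxiliary problem is at most $\OPT$. Both algorithms return a deviation vector $-r\le0$ whose value on an arc depends only on the weight of the arc. Hence $r(\bar e)=r(e)$, and Lemma~\ref{lem:dir} turns $r$ into a feasible deviation vector of no larger objective value. The formula follows by taking $r=\delta/w$ in the lemma.
\end{proof}

\section{Undirected graphs}\label{sec:undir}

In this section and the next, $G$ is undirected. Section~\ref{sec:feas} gives conditions for compatibility. Section~\ref{sec:cross} determines when the directed algorithm can be used, and Section~\ref{sec:minmax} gives a min-max formula for the general case.

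\subsection{Characterizing feasibility}\label{sec:feas}

The first lemma is a form of the classical optimality criterion for $T$-joins; see~\cite[Chapter~29]{Sch}.

\begin{lemma}\label{lem:circuit}
A function $y$ is compatible if and only if $|y(C\cap P^*)|\le y(C\setminus P^*)$ for every circuit $C$.
\end{lemma}
\begin{proof}
The inequalities $-y(C\cap P^*)\le y(C\setminus P^*)$ express conservativeness. Let $y$ be compatible. The set $P^*\triangle C$ is a disjoint union of an $s$-$t$ path and circuits, so $y(P^*\triangle C)\ge y(P^*)$. This means $y(C\cap P^*)\le y(C\setminus P^*)$. Conversely, if $Q$ is an $s$-$t$ path, then $Q\triangle P^*$ is a disjoint union of circuits. Adding their inequalities gives $y(P^*\setminus Q)\le y(Q\setminus P^*)$.
\end{proof}

An \emph{ear} is a path whose two ends lie on $P^*$ and which has no edge or inner vertex on $P^*$. Two vertex-disjoint ears \emph{cross} if their ends are $v_1,v_3$ and $v_2,v_4$, where $v_1\prec v_2\prec v_3\prec v_4$. By Lemma~\ref{lem:circuit}, a compatible $y$ satisfies
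\begin{equation}\label{eq:ear}
|\pi_y(u)-\pi_y(v)|\le y(R)
\end{equation}
for every ear $R$ with ends $u,v$. For crossing ears $R,R'$, the circuit $R\cup R'\cup P^*[v_1,v_2]\cup P^*[v_3,v_4]$ gives
\begin{equation}\label{eq:cross}
\pi_y(v_2)-\pi_y(v_1)+\pi_y(v_4)-\pi_y(v_3)\le y(R)+y(R').
\end{equation}

Our reduction uses~\eqref{eq:cross} to add numbers. Its graph has many circuits besides the intended ones, and we must show that these impose no further restrictions. The next lemma, a signed version of the usual cut packing certificate, handles all circuits at once. An \emph{interval} is the vertex set of a subpath of $P^*$, possibly a single vertex.

\begin{lemma}\label{lem:interval}
Let $G$ be the union of $P^*$ and some ears, called chords, no two of which share an edge or an inner vertex. Assign a real number $\lambda_I$ to every interval $I$, and let $f=\sum_I\lambda_I\chi_I$. Suppose that $y(uv)=f(v)-f(u)$ for every $uv\in P^*$ with $u\prec v$, and that every chord $R$ satisfies
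\begin{equation}\label{eq:load}
y(R)\ge\sum\big\{|\lambda_I|\bigm| I\text{ contains exactly one end of }R\big\}.
\end{equation}
Then $y$ is compatible.
\end{lemma}
\begin{proof}
A circuit contains all or none of the edges of a chord, so we may regard chords as single edges. Fix a circuit $C$. Then $y(C\cap P^*)=\sum_I\lambda_I\sigma_I$, where $\sigma_I$ is the number of edges of $C\cap P^*$ entering $I$ minus the number leaving $I$, with $P^*$ traversed from $s$ to $t$. As $P^*$ enters and leaves $I$ at most once, $\sigma_I\in\{0,\pm1\}$.

If $\sigma_I\ne0$, then exactly one edge of $C\cap P^*$ lies in the cut defined by $I$. A circuit meets every cut in an even number of edges, so $C$ contains a chord with exactly one end in $I$. Summing~\eqref{eq:load} over the chords of $C$, we get
\[
|y(C\cap P^*)|\le\sum_{I:\,\sigma_I\ne0}|\lambda_I|\le y(C\setminus P^*),
\]
and Lemma~\ref{lem:circuit} applies.
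\end{proof}

We call the right-hand side of~\eqref{eq:load} the \emph{load} of $R$.

\subsection{Algorithm for paths without crossing ears}\label{sec:cross}

Let $\vec G$ arise by directing $P^*$ from $s$ to $t$ and replacing every other edge by two opposite arcs of the same cost and weight.

\begin{thm}\label{thm:cross}
Under the weighted $\ell_\infty$-norm, the optima in $G$ and $\vec G$ coincide for all $c\ge0$ and all $w$ if and only if no two ears cross. In that case, Theorem~\ref{thm:dir} yields an optimal deviation vector in $G$ for every $c\ge0$.
\end{thm}
\begin{proof}
Raising costs outside $P^*$ preserves compatibility. So, to decide whether $\OPT\le\delta$ in either graph, it suffices to consider functions with $y=c+\delta/w\ge0$ outside $P^*$.

Such a $y$ is compatible in $\vec G$ if and only if~\eqref{eq:ear} holds for all ears. Indeed, a potential that is tight on $P^*$ agrees there with $\pi_y$ up to a constant, which gives~\eqref{eq:ear}. Conversely, let $d$ be the $y$-distance in $(V,E\setminus P^*)$. A path of this graph between vertices of $P^*$ is a concatenation of ears, so~\eqref{eq:ear} gives $|\pi_y(u)-\pi_y(v)|\le d(u,v)$. Therefore $\varphi(v)=\min_{u\in V(P^*)}(\pi_y(u)+d(u,v))$ is a potential extending $\pi_y$, where we put $\varphi=0$ on the components of $G$ that miss $P^*$. In particular, compatibility in $G$ implies compatibility in $\vec G$.

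\medskip
\noindent\emph{Sufficiency.} Suppose that no two ears cross and that $y$ satisfies~\eqref{eq:ear}. We verify the condition of Lemma~\ref{lem:circuit}, which is clear if $C\cap P^*=\emptyset$. Otherwise, $C\setminus P^*$ splits into internally disjoint ears $R_1,\dots,R_m$. Let $J_i$ be the subpath of $P^*$ between the ends of $R_i$. The symmetric difference of $C$ and the circuits $R_i\cup J_i$ is a subgraph of $P^*$ with even degrees, so it is empty. Thus $C\cap P^*=J_1\triangle\dots\triangle J_m$.

Since no two ears cross, any two of the edge sets $J_i$ are disjoint or nested. Order them by nonincreasing size, and let $k_i$ be the number of earlier sets that contain $J_i$. Then $\chi_{C\cap P^*}=\sum_i(-1)^{k_i}\chi_{J_i}$, whence
\[
|y(C\cap P^*)|\le\sum_i|y(J_i)|\le\sum_iy(R_i)=y(C\setminus P^*).
\]
The modified costs produced in Theorem~\ref{thm:dir} have the form considered here, so they are compatible in $G$ as well.

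\medskip
\noindent\emph{Necessity.} Let $R,R'$ be crossing ears with ends $v_1,v_3$ and $v_2,v_4$, and let $w\equiv1$. Choose $y$ with $y=1$ on $R\cup R'$ and $y\ge-1$ on $P^*$ such that
\[
y(P^*[v_1,v_2])=|R|+1,\qquad y(P^*[v_2,v_3])=-1,\qquad y(P^*[v_3,v_4])=|R'|+1.
\]
If $y$ is large enough on all other edges, then~\eqref{eq:ear} holds for every ear. Let $c=y+1$ on $P^*$ and $c=y-1$ elsewhere. Then $c\ge0$, and the optimum in $\vec G$ is at most $1$. Every $y'$ with $|y'-c|\le1$ satisfies $y'\ge y$ on $P^*$ and $y'\le y$ elsewhere, so it violates~\eqref{eq:cross}. Hence the optimum in $G$ exceeds $1$.
\end{proof}

For example, no two ears cross if $G$ is a plane graph and $P^*$ is a subpath of a facial circuit. We shall see that planarity alone does not help.

\subsection{Min-max theorem}\label{sec:minmax}

Seymour~\cite{Sey} proved that a vector $z\ge0$ on the edges of an undirected graph is a nonnegative combination of incidence vectors of circuits if and only if $z(e)\le z(B\setminus\{e\})$ for every cut $B$ and every $e\in B$. Call $z\in\R^E$ \emph{admissible} if it is nonnegative outside $P^*$ and every cut $B$ of $G$ satisfies
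\begin{align*}
z(e)&\le z(B\setminus\{e\})\ \text{ for all }e\in B &&\text{if }B\cap P^*=\emptyset,\\
|z(e)|&\le z(B\setminus P^*) &&\text{if }B\cap P^*=\{e\},\\
|z(e)-z(e')|&\le z(B\setminus P^*) &&\text{if }B\cap P^*=\{e,e'\},\ e\ne e'.
\end{align*}

\begin{thm}\label{thm:minmax}
Under the weighted $\ell_\infty$-norm,
\[
\OPT=\max\Big\{-c\cdot z\ \Big|\ z\text{ is admissible},\ \sum_{e\in E}|z(e)|/w(e)\le1\Big\}.
\]
\end{thm}
\begin{proof}
Let $K$ be the cone generated by the vectors $\chi_C$ for circuits $C$ and $\chi_Q-\chi_{P^*}$ for $s$-$t$ paths $Q$. A function $y$ is compatible exactly when $y\cdot z\ge0$ for all $z\in K$. By linear programming duality, the formula holds with $z$ ranging over $K$. It remains to show that $K$ consists of the admissible vectors.

Add a new edge $g=st$, let $Z=P^*\cup\{g\}$, and put $z(g)=0$. The new circuits are the sets $Q\cup\{g\}$. Hence $z\in K$ if and only if $z+\mu\chi_Z$ is a nonnegative combination of circuits for some $\mu\ge0$, or equivalently for all large $\mu$. Every cut meets $Z$ in an even number of edges. For large $\mu$, Seymour's inequality for $e\in B$ holds automatically if $|B\cap Z|\ge4$, or if $|B\cap Z|=2$ and $e\notin Z$. Nonnegativity on $Z$ is also automatic. The remaining conditions do not depend on $\mu$, and they are those defining admissibility.
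\end{proof}

The conditions of Lemma~\ref{lem:circuit} can be separated by two negative circuit computations~\cite[Chapter~29]{Sch}. So, for rational data, the undirected problem can be solved in polynomial time by the ellipsoid method~\cite{GLS}. For the Hamming distance, one tests each possible value of the objective.

\section{Universality of the undirected problem}\label{sec:univ}

Section~\ref{sec:avg} rewrites linear systems using averages, and Section~\ref{sec:constr} realizes such systems along a path. Section~\ref{sec:planar} makes the graph planar. The main theorem is proved in Section~\ref{sec:opt}, and integrality is discussed in Section~\ref{sec:int}.

\subsection{Averaging systems}\label{sec:avg}

An \emph{averaging system} consists of \emph{difference constraints} $x_i-x_j\le\beta$ with $\beta\in\{0,\pm1\}$, and \emph{averaging constraints} of the two types
\[
2x_i-x_j-x_k\le0\qquad\text{and}\qquad x_j+x_k-2x_i\le0.
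\]
An equation stands for two inequalities. Adding a constant to all variables preserves solutions.

Let $X=\{\xi\in[0,1]^d\mid A\xi=b\}$, where $A$ and $b$ are integral. The \emph{size} $N$ of this system is the number of rows and columns plus the total number of binary digits of the nonzero entries. The following encoding is in the spirit of~\cite{Itai,PW}.

\begin{lemma}\label{lem:encode}
One can construct an averaging system with $O(N)$ variables and constraints, including variables $x_0,x_1,\dots,x_d$, such that $(x_1-x_0,\dots,x_d-x_0)\in X$ for every solution, and every point of $X$ arises in this way from a solution with values in $[0,1]$.
\end{lemma}
\begin{proof}
Introduce a variable $x_*$ and the constraints $x_*-x_0=1$ and $0\le x_j-x_0\le1$ for $j=1,\dots,d$. We may restrict attention to solutions with $x_0=0$. Write a row of $A\xi=b$ as $\Lambda=\Lambda'$, where both sides are linear forms in $x_1,\dots,x_d,x_*$ with nonnegative integer coefficients. Let $h\ge0$ be the least integer such that the coefficients on each side sum to at most $2^h$.

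Using binary expansions, write $\Lambda$ as a sum of terms of the form $2^kx$. For $k=0,\dots,h-1$ in turn, do the following. If the number of terms with coefficient $2^k$ is odd, add the term $2^kx_0$. Then pair up these terms, and replace each pair $2^kx+2^kx'$ by $2^{k+1}x''$, where $x''$ is a new variable constrained by $2x''=x+x'$.

A term is added only when the sum of the coefficients is an odd multiple of $2^k$, so this sum never exceeds $2^h$. At the end, therefore, $\Lambda=2^hx$ for a single variable $x$, where we take $x=x_0$ if $\Lambda$ is the zero form. Do the same for $\Lambda'$, and equate the two resulting variables.

Each new variable reduces the number of terms by one, and at most $h$ terms are added on each side. So the number of new variables is linear in the size of the row. They are averages of earlier variables, and hence lie in $[0,1]$.
\end{proof}

A system $\Sigma'$ \emph{extends} $\Sigma$ if every solution of $\Sigma'$ restricts to a solution of $\Sigma$, and every solution of $\Sigma$ with values in $[-1,1]$ is the restriction of a solution of $\Sigma'$ with values in $[-1,1]$. A system is \emph{normal} if its averaging constraints involve pairwise disjoint triples of distinct variables, and each variable of these triples has exactly one occurrence in a difference constraint, where its coefficient has the opposite sign.

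Every system has a normal extension of linear size. Replace each occurrence of a variable $x$ in an averaging constraint by a private copy $x'$. Add $x-x'\le0$ if the coefficient is positive, and $x'-x\le0$ otherwise. Solutions extend by setting $x'=x$. We call this operation \emph{normalization}.

\subsection{Construction}\label{sec:constr}

We build a graph $G(\Sigma)$ from a normal system $\Sigma$. Each variable $x_i$ is represented by a \emph{step}, which is a path with $6$ edges from a vertex $v_i^-$ to a vertex $v_i^+$. A \emph{gap} is a path with $8$ edges.

The steps are grouped into \emph{pieces}. If a variable occurs in no averaging constraint, then its step is a piece on its own. The piece of an averaging constraint consists of the three steps of its variables and an extra vertex $q$, joined by gaps in the order shown below. It also has a \emph{long chord} with $8$ edges and a \emph{short chord} with $2$ edges. These two chords cross.

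\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
Constraint & Order along $P^*$ & Long chord & Short chord\\ \hline
$2x_i-x_j-x_k\le0$ & $v_j^-,v_j^+,v_i^-,v_i^+,v_k^-,v_k^+,q$ & $v_j^-$ to $v_k^-$ & $v_i^+$ to $q$\\
$x_j+x_k-2x_i\le0$ & $q,v_k^-,v_k^+,v_i^-,v_i^+,v_j^-,v_j^+$ & $v_k^+$ to $v_j^+$ & $q$ to $v_i^-$
\end{tabular}
\end{center}

The path $P^*$ runs through the pieces in an arbitrary order, with a gap between consecutive pieces. Finally, each difference constraint $x_i-x_j\le\beta$ is represented by a \emph{wire}, which is a chord with $6+\beta$ edges between $v_i^+$ and $v_j^-$. By normality, the wires at a piece of the first type end at $v_j^+,v_i^-,v_k^+$, and those at a piece of the second type end at $v_k^-,v_i^+,v_j^-$. The number of edges is linear in the number of variables and constraints.

\begin{lemma}\label{lem:sound}
Let $y$ be compatible in $G(\Sigma)$, with $y\ge1$ on the edges of steps and $y\le1$ on the edges of chords. Then $x_i=\pi_y(v_i^-)$ defines a solution of $\Sigma$.
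\end{lemma}
\begin{proof}
We have $\pi_y(v_i^+)\ge x_i+6$ for every $i$. For the wire of $x_i-x_j\le\beta$, inequality~\eqref{eq:ear} thus gives $x_i+6-x_j\le6+\beta$.

For a piece of the first type, apply~\eqref{eq:cross} to its two chords and~\eqref{eq:ear} to its short chord:
\[
\pi_y(v_i^+)-x_j+\pi_y(q)-x_k\le10,\qquad \pi_y(v_i^+)-\pi_y(q)\le2.
\]
Their sum implies $2(x_i+6)-x_j-x_k\le12$, as required. For a piece of the second type, we get
\[
\pi_y(v_k^+)-\pi_y(q)+\pi_y(v_j^+)-x_i\le10,\qquad \pi_y(q)-x_i\le2,
\]
and hence $(x_k+6)+(x_j+6)-2x_i\le12$.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that $x$ has values in $[-1,1]$, satisfies the averaging constraints of $\Sigma$, and violates each difference constraint by at most $\varepsilon\ge0$. Then there is a compatible $y$ such that $y=1$ on the edges of steps, $|y|\le1$ on the edges of gaps, $y=1+\varepsilon$ on the edges of chords, and $\pi_y(v_i^-)-x_i$ does not depend on $i$. If $x$ is integral and $\varepsilon=0$, then $y$ can be chosen integral.
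\end{lemma}
\begin{proof}
Put $f(v_i^-)=x_i-3$ and $f(v_i^+)=x_i+3$ for every variable. With indices as in the table, put $f(q)=x_i+1$ in a piece of the first type and $f(q)=x_i-1$ in a piece of the second type. All these values lie in $[-4,4]$. Hence $f$ extends to $V(P^*)$ with increments $1$ along steps and increments in $[-1,1]$ along gaps, integrally if $x$ is integral. On $P^*$, let $y$ be given by these increments, so that $\pi_y=f-f(s)$. On the edges of chords, let $y=1+\varepsilon$.

We prove compatibility by Lemma~\ref{lem:interval}. The \emph{main interval} of an averaging constraint is the vertex set of the subpath of $P^*$ between the ends of its short chord. Give it the coefficient $f(q)$. The main intervals are pairwise disjoint. Give a singleton $\{v\}$ the coefficient $f(v)-f(q)$ if $v$ lies in the main interval containing $q$, and the coefficient $f(v)$ if $v$ lies in no main interval. All other coefficients are $0$. Then $f=\sum_I\lambda_I\chi_I$, and it remains to bound the loads.

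\medskip
\noindent\emph{Short chords.} Both ends lie in the same main interval. The singleton $\{q\}$ has coefficient $0$, and the other end has coefficient $\pm2$. The load is $2$.

\medskip
\noindent\emph{Long chords.} In a piece of the first type, $v_k^-$ lies in the main interval and $v_j^-$ does not. The load is
\begin{align*}
|f(v_j^-)|+|f(q)|+|f(v_k^-)-f(q)|&=(3-x_j)+(1+x_i)+(4+x_i-x_k)\\
&=8+(2x_i-x_j-x_k)\le8.
\end{align*}
In a piece of the second type, the load is
\begin{align*}
|f(v_j^+)|+|f(q)|+|f(v_k^+)-f(q)|&=(3+x_j)+(1-x_i)+(4+x_k-x_i)\\
&=8+(x_j+x_k-2x_i)\le8.
\end{align*}

\noindent\emph{Wires.} We claim that $\sum_{I\ni v}|\lambda_I|=|f(v)|$ for every end $v$ of a wire. This is clear outside the main intervals. By normality, there are only two other cases. Either $v=v_k^+$ in a piece of the first type and $0\le f(q)\le2\le f(v)$, or $v=v_k^-$ in a piece of the second type and $f(v)\le-2\le f(q)\le0$. In both cases, $|f(q)|+|f(v)-f(q)|=|f(v)|$. Consequently, the load of the wire $R$ of $x_i-x_j\le\beta$ is at most
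\[
|f(v_i^+)|+|f(v_j^-)|=6+x_i-x_j\le6+\beta+\varepsilon\le y(R).\qedhere
\]
\end{proof}

\subsection{Planarity}\label{sec:planar}

We follow the usual scheme of crossover gadgets and cycles of copies~\cite{Lic}. In addition, the path $P^*$ has to be routed through the drawing.

\begin{lemma}\label{lem:planar}
For every averaging system $\Sigma$, one can construct in polynomial time a normal extension $\Sigma'$ and an order of its pieces for which $G(\Sigma')$ is planar.
\end{lemma}
\begin{proof}
The \emph{incidence graph} has a vertex for each variable and each averaging constraint. A difference constraint is an edge between its variables, and an averaging constraint is joined to its three variables. Draw this graph in general position, with polygonal edges and polynomially many crossings.

\medskip
\noindent\emph{Removing the crossings.} Every edge has an end that is a variable, say $x$. Walking along the edge from $x$, insert a new variable just before and just after each crossing. Let the last of them replace $x$ in the occurrence represented by the edge. We now force consecutive variables on this walk to be equal. Where no crossing separates them, two difference constraints do this.

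At a crossing, let $a_1,a_2,a_3,a_4$ be the surrounding variables in cyclic order. Place a new variable $z$ at the crossing, and put the constraints
\[
a_1+a_2\le2z,\qquad 2z\le a_2+a_3,\qquad a_3+a_4\le2z,\qquad 2z\le a_4+a_1
\]
in the four sectors around it. Their edges can be drawn without crossings. The first and third constraints give $\sum_ia_i\le4z$, and the other two give the reverse inequality. So all four are tight, and together they are equivalent to $a_1=a_3$, $a_2=a_4$ and $2z=a_1+a_2$.

Next, replace each variable of degree $m>3$ by a small cycle of copies $x^1\le\dots\le x^m\le x^1$, each taking over one edge, and identify the old variable with $x^1$. Then normalize, regarding each private copy as a part of the vertex of its constraint. We obtain a normal extension of $\Sigma$. Its pieces and wires are the vertices and edges of a plane graph of maximum degree at most $3$.

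\medskip
\noindent\emph{Drawing the pieces.} Draw each piece in a small disc around its vertex, with its part of $P^*$ as a diameter. For an averaging constraint, draw the long chord on one side of the diameter and the short chord on the other. According to the table, no end of a wire is spanned by both chords. So the wires can be led to the boundary of the disc without crossings. There are at most three of them, so they have the required cyclic order after reflecting the disc if necessary.

\medskip
\noindent\emph{Joining the pieces.} We may assume that the discs are separated by vertical lines. Taking them from left to right, join the last vertex of each piece to the first vertex of the next. Use pairwise disjoint curves outside the discs that follow the disc boundaries closely and run straight between consecutive discs. After a perturbation, these curves cross the wires transversally at polynomially many points.

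At a crossing with the wire of $x_i-x_j\le\beta$, introduce a variable $x_k$, and replace the constraint by $x_i-x_k\le\beta$ and $x_k-x_j\le0$. This preserves normality, and solutions extend by setting $x_k=x_j$. Put the step of $x_k$ on the curve at the crossing. The two halves of the old wire arrive from opposite sides of the curve, so they can be attached to $v_k^-$ and $v_k^+$ without crossing. When all crossings have been treated, the remaining parts of the curves serve as gaps, and we have a plane drawing of $G(\Sigma')$.
\end{proof}

\subsection{Optimal deviation vectors}\label{sec:opt}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $X=\{\xi\in[0,1]^d\mid A\xi=b\}$ be given by an integer system of size $N$. In each of the settings
\begin{enumerate}
\item[(a)] the $\ell_\infty$-norm with $w\equiv1$ and $c\in\{0,2\}^E$,
\item[(b)] the bottleneck Hamming distance with $w\in\{1,2\}^E$ and $c\equiv1$,
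\end{enumerate}
one can construct in polynomial time an undirected instance with $O(N)$ edges and an affine map $\Phi\colon\R^E\to\R^d$ with the following properties. We have $\OPT\ge1$, with equality if and only if $X\ne\emptyset$. In the case of equality, $\Phi$ maps the set of optimal deviation vectors onto $X$.

The same holds for planar graphs, with a number of edges polynomial in $N$.
\end{thm}
\begin{proof}
Take the system of Lemma~\ref{lem:encode} and normalize it, or apply Lemma~\ref{lem:planar} in the planar case. Add a new variable $x$ with the trivial constraint $x-x\le0$, and place its step first on $P^*$. Its wire runs parallel to its step, so planarity is preserved. Let $\Sigma$ be the resulting system, let $G=G(\Sigma)$, and define
\[
\Phi(p)_j=\pi_{c-p}(v_j^-)-\pi_{c-p}(v_0^-)\qquad(j=1,\dots,d).
\]
In setting~(a), let $c=2$ on the edges of steps and $c=0$ elsewhere. In setting~(b), let $w=1$ on the edges of gaps and $w=2$ elsewhere.

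\medskip
\noindent\emph{The lower bound.} In setting~(a), inequality~\eqref{eq:ear} for the wire of the trivial constraint gives $6(2-\OPT)\le6\,\OPT$. In setting~(b), note that $\Sigma$ contains a difference constraint with $\beta=-1$ between distinct variables. Its wire has $5$ edges and spans at least one gap, so $p=0$ is infeasible. Thus $\OPT\ge1$ in both settings.

\medskip
\noindent\emph{The correspondence.} Let $p$ be feasible with objective value at most $1$. In both settings, $y=c-p$ satisfies the assumptions of Lemma~\ref{lem:sound}, and therefore $\Phi(p)\in X$. Conversely, every $\xi\in X$ arises from a solution of $\Sigma$ with values in $[-1,1]$. Let $y$ be given by Lemma~\ref{lem:complete} with $\varepsilon=0$. In both settings, $p=c-y$ is feasible, has objective value at most $1$, and satisfies $\Phi(p)=\xi$.
\end{proof}

The form of $X$ is no restriction. By Cramer's rule, a solvable integer system $A\xi\le b$ of size $N$ has a solution with entries of absolute value at most $2^N$, and hence with slacks at most $2^{2N}$. If the solution set is bounded, then this holds for all solutions. Consider the system
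\[
A\xi^+-A\xi^-+\sigma=\tau b,\qquad 2^{2N}\tau=1
\]
with all variables in $[0,1]$. It has size $O(N)$, and it is solvable exactly when $A\xi\le b$ is. In the bounded case, $\xi=2^{2N}(\xi^+-\xi^-)$ maps its solutions onto those of $A\xi\le b$. So Theorem~\ref{thm:main} covers every rational polytope and every linear feasibility problem.

\begin{cor}
In both settings of Theorem~\ref{thm:main}, deciding whether $\OPT\le1$ is P-complete under logarithmic space reductions.
\end{cor}
\begin{proof}
Membership in P was noted in Section~\ref{sec:minmax}. Evaluating a Boolean circuit of NAND gates is P-complete, and we use its standard linear encoding; see~\cite{GHR}. For a gate with inputs $\xi_1,\xi_2$ and output $\xi_3$, write
\[
\xi_1+\xi_3-\sigma_1=1,\qquad \xi_2+\xi_3-\sigma_2=1,\qquad \xi_1+\xi_2+\xi_3+\sigma_3=2,
\]
with new variables $\sigma_1,\sigma_2,\sigma_3$. For Boolean inputs, these equations have a unique solution in $[0,1]$, and $\xi_3$ is the correct output. Fix the inputs of the Boolean circuit, and require its output to be $1$. The nonplanar construction replaces each variable and equation by a gadget of constant size, so it needs only logarithmic space.
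\end{proof}

For unit weights and integer costs, the optimum in Theorem~\ref{thm:dir} has denominator at most $|V|$. No polynomial bound holds in the undirected case.

\begin{cor}
For every $k\ge1$, there is an instance of setting~(a) with $O(k)$ edges such that $1<\OPT\le1+2^{-k}$. In particular, the denominator of $\OPT$ is at least $2^k$.
\end{cor}
\begin{proof}
Consider the system
\[
u_0-x_0=1,\qquad 2u_i=u_{i-1}+x_0\quad(i=1,\dots,k),\qquad u_k-x_0\le0.
\]
It has no solution. The values $x_0=0$ and $u_i=2^{-i}$ violate only the last constraint, and do so by $2^{-k}$. Both facts remain true after normalization, with each copy taking the value of its original. Construct the graph, with $c=2$ on the edges of steps and $c=0$ elsewhere. Lemma~\ref{lem:sound} gives $\OPT>1$, and Lemma~\ref{lem:complete} gives $\OPT\le1+2^{-k}$.
\end{proof}

In these instances, every integral positive multiple $z$ of a maximizer in Theorem~\ref{thm:minmax} has $\sum_e|z(e)|\ge2^k$. Hence that formula cannot be restricted to single circuits, or even to integer vectors with polynomially bounded entries.

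\subsection{Integral deviation vectors}\label{sec:int}

\begin{thm}
In both settings of Theorem~\ref{thm:main}, it is NP-hard to decide whether there is an integral feasible deviation vector of objective value at most $1$.
\end{thm}
\begin{proof}
We reduce from 3-SAT. Take variables $x_0,x_*$ with $x_*-x_0=-1$; again it suffices to consider solutions with $x_0=0$. A \emph{sign variable} $u$ comes with the constraints $-1\le u-x_0\le1$ and $2u'=u+x_*$, where $u'$ is a new variable. In an integral solution, $(u,u')$ is $(1,0)$ or $(-1,-1)$.

Take a sign variable for each literal, with the value $1$ meaning true, and impose $2x_0=u+\bar u$ for complementary literals. For a clause with literals $u_1,u_2,u_3$, take a new sign variable $g$ and impose
\[
2g'\le u_1+u_2,\qquad 2x_0\le g+u_3.
\]
The choice $g=1$ is possible exactly when $u_1$ or $u_2$ is true, and $g=-1$ is possible exactly when $u_3$ is true. So the system has an integral solution if and only if the formula is satisfiable, and then it has one with values in $[-1,1]$. Normalization preserves these properties.

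Construct the graph, with costs and weights as in the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:sound} turns an integral feasible deviation vector of value at most $1$ into an integral solution. Lemma~\ref{lem:complete} gives the converse.
\end{proof}

\section{Dropping conservativeness}\label{sec:relaxed}

In the relaxed problem with $c\ge0$, negative costs are needed only on $P^*$, so its hardness is not immediate from that of shortest paths with arbitrary costs. We use two known results. Papadimitriou and Steiglitz~\cite{PS} proved that deciding whether a graph has a Hamiltonian circuit is NP-complete even if a Hamiltonian path is given. By the min-max theorem of~\cite{BMV}, the optimum of the relaxed problem under the unweighted $\ell_\infty$-norm is
\begin{equation}\label{eq:relaxed}
\max\Big\{0,\ \max\Big\{\frac{c(P^*)-c(Q)}{|P^*\triangle Q|}\ \Big|\ Q\ne P^*\text{ is an $s$-$t$ path}\Big\}\Big\}.
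\end{equation}

\begin{thm}
Consider the relaxed problem in directed or undirected graphs, where one edge has cost $1$ and all others have cost $0$. Under the unweighted $\ell_\infty$-norm, its optimum is NP-hard to approximate within a factor of $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$. Under the bottleneck Hamming distance with weights in $\{1,2\}$, its optimum is NP-hard to compute.
\end{thm}
\begin{proof}
Let $\Gamma$ be a simple graph with a Hamiltonian path $u_1,\dots,u_k$. We may assume that $k\ge3$ and that $u_ku_1$ is not an edge. Take vertices $a_i,b_i$ for each $i$. For $i\ge2$, add a path $M_i$ with $m$ edges from $a_i$ to $b_i$. For each edge $u_iu_j$ of $\Gamma$, add the edges $b_ia_j$ and $b_ja_i$. Finally, add the edge $e=b_ka_1$. In the directed case, all edges are directed as written. Let $s=b_1$, $t=a_1$ and $c=\chi_{\{e\}}$, and let $P^*$ traverse $M_2,\dots,M_k$ in this order and end with $e$.

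An $s$-$t$ path contains all or none of the edges of each $M_i$. Suppose that it contains every $M_i$. Its first edge leads to some $a_j$, so it must continue along $M_j$ to $b_j$, then move to some $a_{j'}$, and so on. This holds in the undirected case too. Hence there is such a path avoiding $e$ if and only if $\Gamma$ has a Hamiltonian circuit.

A path $Q$ that contains every $M_i$ has $|P^*\triangle Q|\le2k$, and any other $s$-$t$ path has $|P^*\triangle Q|\ge m$. By~\eqref{eq:relaxed}, the optimum is at least $1/(2k)$ if $\Gamma$ has a Hamiltonian circuit, and at most $1/m$ otherwise. Take $m=k^\gamma$ for an integer $\gamma\ge4/\varepsilon$. Then $n\le k^2+km\le k^{\gamma+2}$, so $m/(2k)>k^{\gamma-2}\ge n^{1-\varepsilon}$.

For the Hamming distance, let $w=1$ on the paths $M_i$ and $w=2$ elsewhere. If $\Gamma$ has a Hamiltonian circuit, then the corresponding path remains cheaper than $P^*$ under every change supported on the $M_i$, so the optimum is $2$. Otherwise, lowering the cost of every edge of every $M_i$ by $1$ makes $P^*$ a shortest path, so the optimum is at most $1$.
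\end{proof}

\section{Conclusions}

The complexity of making one path shortest depends on which negative costs are allowed. If none are, or if the graph is directed and the costs must stay conservative, then Newton-type algorithms apply. If all are, then the problem is NP-hard. The undirected conservative case is solvable in polynomial time, but it already contains all of linear programming.

The size of our reduction depends on the number of binary digits in the linear system, so the reduction is not strongly polynomial. It also says little about approximating the fractional optimum for unit weights. Is there a combinatorial constant-factor approximation under the unweighted $\ell_\infty$-norm? Finally, the construction relies on changing many gap edges at once at no extra charge. We do not know whether the undirected conservative problem is also universal under the unweighted $\ell_1$-norm.

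\end{document}
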